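# Gaussian Width Determines the Bit Cost of Unbiased Activation Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation needs the input activation of every layer to update the weights. Activation Sharing reuses one activation across a block of layers, but this biases the update. We determine how many activation bits an unbiased update requires. For every compact set of possible activations and every variance $\sigma^2$, the least expected number of bits is, up to universal constants, a log packing number plus a squared local Gaussian width divided by $\sigma^2$. Gaussian width also determines the minimax error of all rules, biased or not, in learning a linear readout, once the total bit budget reaches the number of neurons.

We apply this law to networks of width $n$ and depth $L$, at a variance comparable to the largest squared activation norm. Without shortcuts, a ReLU network whose activations are spread within each layer needs $\Omega(nL)$ bits if the decoder does not consult the weights. In residual networks with nonnegative inputs and branch outputs, $\Theta(n)$ bits are necessary and sufficient for all block inputs together, at any depth and for arbitrary weights. One shared vector achieves this. For smooth networks with bounded weights, the resulting rule retains the convergence rate of stochastic backpropagation to stationary points without weight transport. As in Activation Sharing, the derivatives used to propagate errors are not counted.

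## 1 Introduction

Backpropagation (BP) forms each weight update from an error and an activation. The activation must be kept until the error arrives, which is costly in hardware. If the feedback weights are also learned, as in the Kolen–Pollack solution of the weight transport problem [2, 3], the activation must reach the feedback path as well.

Woo, Park, Hong and Jeon [1] found that exact activations are not required. Their Activation Sharing with Asymmetric Paths (ASAP) algorithm updates a whole block of layers with one activation. It trains deep convolutional networks, although it stays behind BP and loses much more accuracy when shortcuts are removed. Their convergence analysis concerns a two-layer linear network. This leaves the basic question open: how much must a learning rule know about the activations, and why does the answer depend on the architecture?

Work on compressed training provides unbiased estimates of activations and gradients [5, 6, 10–13]. To our knowledge, its optimality results concern particular sets such as norm balls. The activations of a deep network are dependent across layers, and this dependence is what sharing exploits.

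In this paper, we solve the unbiased compression problem up to universal constants for every compact set, with cost measured in expected bits (Theorem 1). We show that bias does not reduce the cost of learning a linear readout from sufficiently many examples (Theorem 2). We then evaluate the cost in terms of block size (Theorem 3) and shortcuts (Theorems 4 and 5), and give explicit codes that run during the forward pass. Finally, we show that these codes can train smooth networks without weight transport (Theorem 6).

## 2 Related works

### 2.1 Training with shared activations

Let the matrix $W_l$ read the activation $h_l\in\mathbb R^n$, for $l=0,\dots,L-1$, and let $\delta_l$ be the error at its output. The rules we consider have the form

$$\Delta W_l=-\eta\,\delta_l\,\hat h_l^T. \tag{1}$$

BP takes $\hat h_l=h_l$. Activation Sharing [1] uses one lower activation for all layers of a block, and ASAP applies the same change to separate feedback weights. Auxiliary Activation Learning [4] also replaces $h_l$ by a cheaper signal. In general, these substitutes give biased updates.

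Checkpointing [7, 8] and reversible networks [9] recover activations by evaluating layers again. This is a different resource, and our explicit codes do not use it.

### 2.2 Training with unbiased compression

ActNN [5] rounds activations at random, and randomized automatic differentiation [6] subsamples them. At a fixed relative variance, their storage grows linearly with depth. For gradient compression and distributed mean estimation, tight or nearly tight bounds are known on Euclidean and $\ell_p$ balls [10–13]. Barnes, Han and Özgür [14] obtain lower bounds from the Fisher information of a short message. Our proof of Theorem 2 adapts their method and the van Trees argument [15] to an arbitrary set.

### 2.3 Chaining and randomized telescoping

Talagrand's majorizing measure theorem [16] describes Gaussian width through successive approximations. It has been interpreted through variable-length codes [17] and rate–distortion integrals [18]. Sampling the terms of a telescoping sum is a standard way to remove bias [19], and it has been applied to gradient compression [20]. We combine these two ideas and prove that the combination is optimal among all unbiased codes.

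## 3 The cost of unbiased activations

### 3.1 Approximate forward path as a code

We call $H=(h_0,\dots,h_{L-1})$ an *activation history*. We write $|\cdot|$ for the usual Euclidean norm and equip histories with

$$\langle H,H'\rangle=\frac1L\sum_l h_l^Th_l',\qquad \|H\|^2=\langle H,H\rangle .$$

Let $\mathcal H$ be the nonempty compact set of histories that a scheme must handle. If the decoder knows the weights, $\mathcal H$ can be the set of histories of one network. If it does not, $\mathcal H$ contains the histories of all networks on which the scheme is to be used.

A *code* has an encoder and a decoder that share a random seed, independent of the data. The encoder maps $H$, the seed and private coins to a binary message $M$. For each seed, the possible messages form a prefix-free set. The decoder computes $\hat H$ from $M$ and the seed. Neither side is limited in computation.

Let $b^*(\mathcal H,\sigma)$ be the infimum of the numbers $b$ for which some code satisfies

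$$\mathbb E\hat H=H,\qquad \mathbb E\|\hat H-H\|^2\le\sigma^2,\qquad \mathbb E\,\mathrm{length}(M)\le b\qquad\text{for all }H\in\mathcal H. \tag{2}$$

With such a code and exact errors, the expectation of (1) is the BP update.

The *Gaussian width* of a set $A$ of histories is

$$w(A)=\mathbb E\sup_{H\in A}\langle g,H\rangle=\mathbb E\sup_{H\in A}\frac1{\sqrt L}\sum_l\xi_l^Th_l, \tag{3}$$

where $g$ is standard Gaussian for $\langle\cdot,\cdot\rangle$ and the $\xi_l\sim N(0,I_n)$ are independent. Below, $c$ and $C$ are positive universal constants, and $\asymp$ means equality up to such factors.

### 3.2 Characterization by Gaussian width

Let $N_\sigma$ be the largest number of points of $\mathcal H$ with pairwise distances greater than $4\sigma$. Define

$$w_\sigma=\sup_{X\in\mathcal H}w\big(\{H\in\mathcal H:\|H-X\|\le4\sigma\}\big),\qquad \Psi=\log_2N_\sigma+\frac{w_\sigma^2}{\sigma^2}.$$

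**Theorem 1.** *For every nonempty compact $\mathcal H$ and every $\sigma>0$,*

$$c\,\Psi-1\le b^*(\mathcal H,\sigma)\le C\,\Psi+2. \tag{4}$$

*If $\|H\|\le R$ on $\mathcal H$, then also*

$$\frac{w(\mathcal H)^2}{(2\ln2)(\sigma^2+R^2)}\le b^*(\mathcal H,\sigma)\le1+C\,\frac{w(\mathcal H)^2}{\sigma^2}. \tag{5}$$

The first term of $\Psi$ is the classical cost of approximating a history. The second accounts for removing the bias. At $\sigma=R$, the coding noise is no larger than the bound on the activations, and (5) gives a cost of order $w(\mathcal H)^2/R^2$, up to one bit.

The theorem needs no convexity or symmetry. It therefore applies to any compact subset of a Euclidean space, including a set of gradients. See Appendix A for the proof.

### 3.3 Can a biased rule do better?

Activation Sharing is biased, so one may suspect that (2) asks for too much. Consider the simplest learning task that involves every layer. A linear readout $u=(u_0,\dots,u_{L-1})$ is trained with the loss $\frac12\|u\|^2-\langle u,H\rangle$. If $\mu=\mathbb EH$, the expected gradient is $u-\mu$ and the excess loss is $\frac12\|u-\mu\|^2$.

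Let $H_1,\dots,H_m$ be independent draws from an unknown distribution on $\mathcal H$. A *rule* produces one message per example. The $i$th message may depend on $H_i$, the seed, all earlier messages and fresh private coins. It is prefix-free given the seed and the earlier messages. Under every distribution, the expected total length must be at most $mb$. The output $u$ is any function of the seed and the messages.

Let $\mathcal E(m,b)$ be the infimum, over all rules, of the worst-case value of $\mathbb E\|u-\mu\|^2$.

**Theorem 2.** *For every nonempty compact $\mathcal H$,*

$$\mathcal E(m,b)\ge\frac{w(\mathcal H)^2}{3mb+2nL}. \tag{6}$$

*If $b\ge2$ and $mb\ge nL$, then*

$$\mathcal E(m,b)\asymp\frac1m\left(\operatorname{diam}(\mathcal H)^2+\frac{w(\mathcal H)^2}{b}\right), \tag{7}$$

*and averaging the outputs of an unbiased code attains this order.*

The first term of (7) is the error with exact activations. Thus, on this task and in this range, neither bias nor adaptation gains more than a constant factor. See Appendix B.

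## 4 Dependence on the architecture

**Effect of block size.** Let $L=2^K$. When the layers are cut into $2^k$ equal blocks, let $\pi_k(l)$ be the first layer of the block containing $l$. Given $2\ge\varepsilon_0\ge\dots\ge\varepsilon_K=0$, let $\mathcal S(\varepsilon)$ consist of the histories with

$$|h_l|\le1,\qquad |h_l-h_{\pi_k(l)}|\le\varepsilon_k\qquad\text{for all }l,k.$$

Thus $\varepsilon_k$ bounds the error of sharing with $2^k$ blocks. Put

$$\Gamma=1+\sum_{k<K}2^{k/2}\varepsilon_k .$$

**Theorem 3.** *For every such profile, $w(\mathcal S(\varepsilon))\asymp\sqrt n\,\Gamma$. For every $\sigma>0$, an explicit unbiased code has variance at most $\sigma^2$ at each layer and expected length at most $6n\Gamma^2/\sigma^2$. Its encoder reads the layers once, in order, and holds at most $K$ earlier activations. For $\sigma\ge1$, this length is optimal up to a universal constant.*

The code uses all block sizes at once through

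$$h_l=h_0+\sum_{k<K}\big(h_{\pi_{k+1}(l)}-h_{\pi_k(l)}\big). \tag{8}$$

Sharing with one block size truncates this sum. The optimal code keeps every term, but samples fewer channels from the finer terms. See Appendix C.

**Effect of shortcut.** In a fully connected ReLU network without shortcuts, the neurons of each hidden layer can be relabeled without changing the function. A decoder that does not consult the weights has to handle these relabelings.

Fix any history $H$ of any such network. Let $\mathcal P(H)$ be the set obtained by permuting the active neurons within each layer $l\ge1$. All these histories have the same ReLU derivatives, so giving the derivatives to the decoder would not help. Let $D_l$ be the sum of the absolute deviations of the positive entries of $h_l$ from their median.

**Theorem 4.** *For every such history,*

$$w(\mathcal P(H))\ge\frac1{\sqrt{\pi L}}\sum_{l\ge1}D_l .$$

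*In particular, if $L\ge2$, $\|H\|\le1$ and $D_l\ge\kappa\sqrt n$ for all $l\ge1$, then*

$$b^*(\mathcal P(H),\sigma)\ge\frac{c\,\kappa^2nL}{1+\sigma^2}.$$

Shortcuts tie the labels of different layers together. Put $h_{-1}=0$ and define the variation of channel $j$ by

$$v_j=\sum_{l=0}^{L-1}|h_{l,j}-h_{l-1,j}|.$$

Let $\mathcal V$ be the set of histories with $|v|\le1$. The residual block analyzed in [1, Appendix E], with ReLU activation, has the form

$$h_{l+1}=h_l+\mathrm{ReLU}(f_l(h_l)), \tag{9}$$

where $l$ now counts blocks. If $h_0\ge0$, every channel is nondecreasing, so $v=h_{L-1}$ **whatever the weights are**. Let $\mathcal R\subset\mathcal V$ be the set of nonnegative, nondecreasing histories with $|h_{L-1}|\le1$.

For any history, we can choose in each channel one layer $\tau_j$ with probability proportional to $|h_{l,j}-h_{l-1,j}|$. Let $s_j$ be the sign of the chosen increment, and set

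$$\hat h_{l,j}=s_jv_j\,\mathbf 1\{\tau_j\le l\}. \tag{10}$$

Channels with $v_j=0$ are set to zero. For (9), this rule shares the top activation with the entire network. As the error travels down, channel $j$ of the shared vector is switched off below layer $\tau_j$.

**Theorem 5.** *Rule (10) satisfies $\mathbb E\hat h_l=h_l$ and $|\hat h_l|\le|v|$ for every history. For all $n$ and $L$,*

$$\sqrt{n/(2\pi)}\le w(\mathcal R)\le w(\mathcal V)\le2\sqrt n .$$

*For every $\sigma>0$, a quantized version of (10) is an unbiased code for $\mathcal V$ with variance at most $\sigma^2$ and expected length at most $30n/\sigma^2$. For $\sigma\ge1$, this length is optimal on both $\mathcal R$ and $\mathcal V$ up to a universal constant, and the encoder runs in one forward pass with $O(n)$ registers.*

See Appendix D for both proofs. Table 1 summarizes the results. With rectified shortcuts, the whole history costs no more than a constant multiple of a single activation.

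Table 1: Squared Gaussian widths. In every row, $b^*\asymp w^2/\sigma^2$ for $\sigma\ge1$. Constants in the rows involving $\alpha$ may depend on $\alpha$.

| Histories | Order of $w^2$ |
|---|---|
| Arbitrary activations of norm at most 1 | $nL$ |
| $\varepsilon_k=2^{-\alpha k}$, $0<\alpha<1/2$ | $nL^{1-2\alpha}$ |
| $\varepsilon_k=2^{-k/2}$, the profile of orthogonal increments of length $L^{-1/2}$ | $n(1+\log L)^2$ |
| $\varepsilon_k=2^{-\alpha k}$, $\alpha>1/2$ | $n$ |
| Rectified shortcuts $\mathcal R$, or bounded variation $\mathcal V$ | $n$ |

## 5 Learning without weight transport

We now use an unbiased code on both paths of ASAP. Let $B$ denote the feedback weights, and give the weights the norm $\|W\|^2=\frac1L\sum_l\|W_l\|_F^2$. For an example $z$, put $G(W,B;z)=(\delta_lh_l^T)_l$, where the errors are propagated through $B$. We scale the errors so that $G(W,W;z)$ is the gradient of the loss for this norm.

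Let $\Pi$ be the projection onto a compact convex set $\mathcal W$ on which $\|W\|\le r$. Starting from any $W^0,B^0\in\mathcal W$, each step uses an independent example and fresh coding randomness:

$$W^{t+1}=\Pi\big[(1-\eta\lambda)W^t-\eta\hat G\big],\qquad B^{t+1}=\Pi\big[(1-\eta\lambda)B^t-\eta\hat G\big],\qquad \hat G=(\delta_l\hat h_l^T)_l. \tag{11}$$

We assume that, for all weights in $\mathcal W$ and all examples,

$$|\delta_l|\le\Delta,\qquad\|H\|\le R,\qquad\|G(W,B;z)-G(W',B';z)\|\le\Lambda\big(\|W-W'\|+\|B-B'\|\big). \tag{12}$$

Let $F$ be the expected loss plus $\frac\lambda2\|W\|^2$, and put $\rho=2\Lambda+\lambda$. Following [21], let $\bar W$ minimize $F(U)+\rho\|U-W\|^2$ over $U\in\mathcal W$. The quantity $S(W)=\rho\|W-\bar W\|$ vanishes exactly at the stationary points of $F$ on $\mathcal W$.

**Theorem 6.** *Assume (12), $\eta,\lambda>0$ and $\eta\lambda\le1$. If the code is unbiased with variance at most $\sigma^2$, then $\|W^t-B^t\|\le(1-\eta\lambda)^t\|W^0-B^0\|$ and*

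$$\frac1T\sum_{t<T}\mathbb E\,S(W^t)^2\le\frac{2(F(W^0)-\min F)+4\Lambda^2\|W^0-B^0\|^2/\lambda}{\eta T}+2\rho\eta\big[(\Delta R+\lambda r)^2+\Delta^2\sigma^2\big]. \tag{13}$$

The case $\sigma=0$, $B^0=W^0$ is the usual guarantee for stochastic BP. Taking $\sigma=R$ at most doubles the last term.

For example, consider $h_{l+1}=h_l+\phi(W_lh_l)/L$ with $|h_0|\le1$, $\phi(0)=0$ and $|\phi'|,|\phi''|\le1$. Constrain each weight matrix to Frobenius norm at most $r$, and let the loss have a gradient in $h_L$ that is bounded by 1 and 1-Lipschitz. Then $30n$ expected activation bits per example and $\eta=T^{-1/2}\le1/\lambda$ make (13) of order $T^{-1/2}$. The constant depends only on $r$ and $\lambda$, and not on depth or width. See Appendix E.

## 6 Discussion

The cost of supplying unbiased activations is determined by the geometry of the set of activation histories. This gives a quantitative account of the shortcut effect reported in [1]. Independent relabeling of the layers makes the set wide, whereas rectified shortcuts make it about as narrow as a single layer.

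The results have several limits.

- We count only the presynaptic factor of the update. Error propagation still needs the local derivatives, as it does in ASAP. For ReLU these take one bit per neuron, so total training memory is not independent of depth.
- Lengths are expected lengths. The general encoder of Theorem 1 sees the whole history and need not be efficient. The encoders of Theorems 3 and 5 are explicit and run online.
- Theorem 4 does not apply to decoders that recompute activations from the weights.
- Theorem 5 covers the matrices that read the residual stream. A ReLU activation inside a branch can be estimated without bias by applying its affine map to $\hat h_l$ and then the stored derivatives, but this costs one more matrix product.

We have not tested the codes experimentally.

## Appendices

## A Mathematical proof of Theorem 1

The upper bound uses the following form of the majorizing measure theorem. It follows from [16, Theorem 2.4.1] by choosing one point in each cell of an admissible sequence of partitions.

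**Lemma 1** (Talagrand). *There is a universal $C_0$ such that every nonempty compact subset $A$ of a Euclidean space has subsets $A_0,A_1,\dots$, where $A_0$ is a single point and $A_k$ has at most $2^{2^k}$ points, with*

$$\sup_{H\in A}\sum_{k\ge0}2^{k/2}\operatorname{dist}(H,A_k)\le C_0\,w(A).$$

**Lemma 2.** *For every such $A$ and every $\sigma>0$, we have $b^*(A,\sigma)\le1+Cw(A)^2/\sigma^2$.*

*Proof.* If $w(A)=0$, then $A$ is a single point and there is nothing to prove. Otherwise put $\gamma=(1+\sqrt2)C_0w(A)$. For $H\in A$, let $X_k$ be a nearest point of $A_k$, and let $d_k=X_k-X_{k-1}$. Lemma 1 and the triangle inequality give

$$H=X_0+\sum_{k\ge1}d_k,\qquad\sum_{k\ge1}2^{k/2}\|d_k\|\le\gamma .$$

The encoder selects each level $k\ge1$ independently with probability

$$p_k=\min\left\{1,\frac{\gamma\,2^{-k/2}\|d_k\|}{\sigma^2}\right\}.$$

For each selected level, it writes $k$ ones, a zero, and the indices of $X_k$ and $X_{k-1}$. This takes at most $k+1+2^k+2^{k-1}\le3\cdot2^k$ bits. A final zero ends the message. The messages are prefix-free, and their expected length is at most

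$$1+3\sum_k2^kp_k\le1+3\gamma^2/\sigma^2 .$$

In particular, the message is finite almost surely.

For each selected level, the decoder knows $d_k$ and hence $p_k$. It returns $X_0+\sum_{k\text{ selected}}d_k/p_k$. Since $\sum_k\|d_k\|<\infty$, the expectation is $H$. By independence, the variance is at most

$$\sum_{k:\,0<p_k<1}\frac{\|d_k\|^2}{p_k}\le\frac{\sigma^2}{\gamma}\sum_k2^{k/2}\|d_k\|\le\sigma^2.\qquad\square$$

The lower bound uses a standard information inequality (see [14, 22]), whose proof we include.

**Lemma 3.** *Let $g$ be standard Gaussian and independent of $Y$. If the message $M$ is prefix-free given $Y$, then*

$$\mathbb E\big\|\mathbb E[g\mid M,Y]\big\|^2\le(2\ln2)\,\mathbb E\,\mathrm{length}(M).$$

*Proof.* Condition on $Y$. Consider a message with probability $q>0$, and let $a$ be the mean of $g$ given this message. By Jensen's inequality,

$$e^{\|a\|^2}\le\mathbb E\big[e^{\langle a,g\rangle}\mid M\big]\le e^{\|a\|^2/2}/q .$$

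Hence $\|a\|^2\le2\ln(1/q)$. Averaging gives twice the entropy of $M$ in nats. By Kraft's inequality, this entropy is at most $\ln2$ times the expected length. $\square$

For compact $A$, let $t_A(g)$ be the lexicographically first maximizer of $\langle g,\cdot\rangle$ on $A$. This is a measurable function of $g$.

**Lemma 4.** *If $A$ lies in a ball of radius $R$, then $w(A)^2\le(2\ln2)(\sigma^2+R^2)\,b^*(A,\sigma)$.*

*Proof.* Let $X$ be the center of the ball. Apply a code satisfying (2), with seed $Y$, to the random history $t_A(g)$. The code is unbiased given $g$, so

$$w(A)=\mathbb E\langle g,t_A(g)-X\rangle=\mathbb E\langle g,\hat H-X\rangle=\mathbb E\big\langle\mathbb E[g\mid M,Y],\hat H-X\big\rangle .$$

Unbiasedness also gives $\mathbb E\|\hat H-X\|^2\le\sigma^2+R^2$. The claim follows from the Cauchy–Schwarz inequality and Lemma 3. $\square$

*Proof of Theorem 1.* Lemmas 2 and 4 give (5). For (4), fix a packing of size $N_\sigma$.

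By maximality, every history is within $4\sigma$ of a packing point. The encoder names such a point with $\lceil\log_2N_\sigma\rceil$ bits. It then applies Lemma 2 to the part of $\mathcal H$ within $4\sigma$ of that point. This proves the upper bound.

Conversely, take any code satisfying (2), and draw $H$ uniformly from the packing. By Markov's inequality, $\|\hat H-H\|\le2\sigma$ with probability at least $3/4$. On this event, $\hat H$ identifies $H$. The mutual information between $H$ and $(M,Y)$ is at most $b$ bits, so Fano's inequality gives

$$b\ge\tfrac34\log_2N_\sigma-1 .$$

The code also works on the part of $\mathcal H$ in any ball of radius $4\sigma$. Lemma 4 therefore gives $b\ge w_\sigma^2/(34\sigma^2\ln2)$. Averaging these two inequalities proves the lower bound. $\square$

## B Mathematical proof of Theorem 2

Write $w=w(\mathcal H)$ and $t=t_{\mathcal H}$. Let $\theta,g_1,\dots,g_m$ be independent standard Gaussian histories, and put

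$$Z_i=\theta+g_i,\qquad H_i=t(Z_i),\qquad Q=\sum_ig_i-\theta .$$

Given $\theta$, the $H_i$ are independent draws from one distribution on $\mathcal H$. Call its mean $\mu_\theta$. It suffices to bound $\mathbb E\|u-\mu_\theta\|^2$ from below, and we may assume that it is finite.

The vector $Q$ is jointly Gaussian with the $Z_i$ and uncorrelated with each of them. It is therefore independent of the output $u$, and $\mathbb E\langle u,Q\rangle=0$. Since $\mathbb E[\theta\mid Z_1]=Z_1/2$ and $Z_1$ has covariance $2I$,

$$\mathbb E\langle u-\mu_\theta,Q\rangle=\mathbb E\langle\mu_\theta,\theta\rangle=\mathbb E\langle t(Z_1),\theta\rangle=\tfrac12\mathbb E\langle t(Z_1),Z_1\rangle=\frac w{\sqrt2}. \tag{14}$$

Let $\mathcal F_i$ be generated by $\theta$, the seed and the first $i$ messages. Given $\mathcal F_i$, the later messages are independent of $g_i$. Hence

$$a_i:=\mathbb E[g_i\mid\mathcal F_m]=\mathbb E[g_i\mid\mathcal F_i].$$

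Because $g_i$ is independent of $\mathcal F_{i-1}$, we have $\mathbb E[a_i\mid\mathcal F_{i-1}]=0$. Thus $\theta,a_1,\dots,a_m$ are orthogonal in $L^2$. Applying Lemma 3 to each message, with $Y$ generating $\mathcal F_{i-1}$, gives

$$\mathbb E\big\|\mathbb E[Q\mid\mathcal F_m]\big\|^2=nL+\sum_i\mathbb E\|a_i\|^2\le nL+(2\ln2)mb .$$

The vector $u-\mu_\theta$ is $\mathcal F_m$-measurable, so we may replace $Q$ by $\mathbb E[Q\mid\mathcal F_m]$ in (14). Cauchy–Schwarz and $4\ln2<3$ now give (6). For $mb\ge nL$, this bound is at least $w^2/(5mb)$.

Next, consider distributions supported on two points at distance $\operatorname{diam}(\mathcal H)$. The minimax squared error for a Bernoulli mean is $1/(4(1+\sqrt m)^2)$ [23]. Hence $\mathcal E(m,b)\ge\operatorname{diam}(\mathcal H)^2/(16m)$, even without compression.

For the upper bound, if $b\ge2$, the code of Lemma 2 attains expected length at most $b$ and variance at most $2Cw^2/b$. Encoding the examples independently and averaging gives an error of at most $(\operatorname{diam}(\mathcal H)^2+2Cw^2/b)/m$. This proves (7). $\square$

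## C Block size: proof of Theorem 3

### C.1 Two coding steps

**Rounding.** Round a real number $x$ at random to an adjacent integer $q$ with $\mathbb Eq=x$. Then $\mathbb E|q|=|x|$ and $\mathbb Eq^2\le x^2+1/4$. A sign and a unary code store $q$ in $|q|+2$ bits.

For $y\in\mathbb R^n$ with $|y|\le a$, apply this to each $\sqrt n\,y_j/a$, as in [10]. This gives an unbiased code for $y$ with expected length at most $3n$ and second moment at most $5a^2/4$.

**Lemma 5.** *Suppose an unbiased code treats the channels separately and has expected length at most $b$ and second moment at most $V$. For every $p>0$, there is an unbiased code with expected length at most $pb$ and variance at most $V/p$.*

*Proof.* If $p\le1$, let the seed retain each channel with probability $p$, and divide the retained outputs by $p$. This multiplies the expected length by $p$ and the second moment by $1/p$. If $p>1$, average $\lceil p\rceil$ independent copies at rate $p/\lceil p\rceil$. $\square$

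### C.2 The code

For a block $I$ at level $k<K$, let $I^+$ be its second half. Let $y_I$ be the first activation of $I^+$ minus the first activation of $I$. Then $|y_I|\le\varepsilon_k$. Within $I$, the $k$th term of (8) equals $y_I$ on $I^+$ and zero elsewhere.

Encode $h_0$ and all the $y_I$ independently by rounding and Lemma 5, at the respective rates

$$p_*=\frac{2\Gamma}{\sigma^2},\qquad p_k=\frac{2\Gamma\,2^{-k/2}\varepsilon_k}{\sigma^2}.$$

Levels with $\varepsilon_k=0$ are skipped. Substituting the decoded vectors into (8) gives an unbiased estimate. Its variance at each layer is at most

$$\frac2{p_*}+\sum_k\frac{2\varepsilon_k^2}{p_k}=\frac{\sigma^2}{\Gamma}\Big(1+\sum_k2^{k/2}\varepsilon_k\Big)=\sigma^2 .$$

Its expected length is at most $3n(p_*+\sum_k2^kp_k)=6n\Gamma^2/\sigma^2$. The encoder only needs to hold the first activation of the current block at each level.

### C.3 The width

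By (3) and (8),

$$w(\mathcal S(\varepsilon))\le\sqrt n+\sum_{k<K}2^k\varepsilon_k\sqrt{n2^{-k-1}}\le\sqrt n\,\Gamma .$$

For the lower bound, put $a_k=\varepsilon_k-\varepsilon_{k+1}$. Let $\psi_I$ equal $1$ on the first half of $I$, $-1$ on the second half, and zero elsewhere. For arbitrary $x_*,x_I\in\{\pm1\}^n$, define

$$h_l=\frac1{8\sqrt n}\Big(4\cdot\mathbf 1+x_*+\sum_{k<K}a_k\sum_{I\text{ at level }k}\psi_I(l)\,x_I\Big).$$

Since $\sum_ka_k\le2$, every entry lies between $1/(8\sqrt n)$ and $7/(8\sqrt n)$. Terms of level less than $k$ are constant on each block at level $k$. Hence $|h_l-h_{\pi_k(l)}|\le\frac14\sum_{i\ge k}a_i\le\varepsilon_k$, and the history belongs to $\mathcal S(\varepsilon)$.

Choose $x_*=\operatorname{sign}(\sum_l\xi_l)$ and $x_I=\operatorname{sign}(\sum_l\psi_I(l)\xi_l)$ coordinatewise. Then

$$w(\mathcal S(\varepsilon))\ge\frac{\sqrt n}{8}\sqrt{\frac2\pi}\Big(1+\sum_{k<K}2^{k/2}a_k\Big).$$

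Summation by parts gives $\sum_k2^{k/2}a_k\ge(1-2^{-1/2})\sum_k2^{k/2}\varepsilon_k$. The width is therefore at least $c\sqrt n\,\Gamma$. Optimality for $\sigma\ge1$ follows from (5). $\square$

## D Shortcuts: proofs of Theorems 4 and 5

### D.1 Networks without shortcuts

In each layer $l\ge1$, pair the largest positive entry with the smallest, the second largest with the second smallest, and so on. The gaps within these pairs sum to $D_l$.

For a pair with values $a,a'$ and Gaussian coefficients $\xi,\xi'$, the better of the two orders contributes

$$\tfrac12(a+a')(\xi+\xi')+\tfrac12|a-a'|\,|\xi-\xi'| .$$

Its expectation is $|a-a'|/\sqrt\pi$. Unpaired entries contribute zero in expectation. The orders of all pairs can be chosen separately, so (3) gives the width bound. The bound on $b^*$ follows from (5). $\square$

### D.2 The shared vector and its width

For $v_j>0$, rule (10) gives

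$$\mathbb E\hat h_{l,j}=\sum_{i\le l}\frac{|h_{i,j}-h_{i-1,j}|}{v_j}\operatorname{sign}(h_{i,j}-h_{i-1,j})\,v_j=h_{l,j}.$$

The bound $|\hat h_l|\le|v|$ is immediate.

The pair $(\tau_j,s_j)$ can be drawn online by weighted reservoir sampling [24]. At each nonzero increment, add its magnitude to a running total. Then replace the stored pair with probability equal to this magnitude divided by the new total. The survival probabilities telescope to the required distribution.

Put $P_{l,j}=L^{-1/2}\sum_{i\ge l}\xi_{i,j}$. For $H\in\mathcal V$, summation by parts and Cauchy–Schwarz give

$$\frac1{\sqrt L}\sum_l\xi_l^Th_l=\sum_{j,l}(h_{l,j}-h_{l-1,j})P_{l,j}\le\Big(\sum_j\max_lP_{l,j}^2\Big)^{1/2}.$$

Doob's inequality gives $\mathbb E\max_lP_{l,j}^2\le4$, so $w(\mathcal V)\le2\sqrt n$. Conversely, the constant history $h_{l,j}=n^{-1/2}\mathbf 1\{P_{0,j}>0\}$ belongs to $\mathcal R$. It gives $w(\mathcal R)\ge\sqrt{n/(2\pi)}$.

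### D.3 A constant number of bits per channel

Storing $\tau_j$ exactly would cost about $\log_2L$ bits. We remove this factor by storing a random number of its leading digits.

Fix a channel and drop its index. Let $x_k=2^{-k}\lfloor2^k\tau/L\rfloor$ for $k\ge0$, and put

$$J_k=\{l:x_{k-1}\le l/L<x_k\},\qquad k\ge1 .$$

These sets partition $\{l:l<\tau\}$. To use only finitely many digits, let $K=\lceil\log_2L\rceil$ and replace $L$ in the definitions of $x_k$ and $J_k$ by $2^K$. Then $J_1,\dots,J_K$ partition $\{l:l<\tau\}$, and $J_k$ has at most $2^{K-k}\le2L\,2^{-k}$ elements.

The seed supplies an integer $\nu\in\{0,\dots,K\}$ with $\Pr(\nu\ge k)=2^{-k/2}$ for $0\le k\le K$. The encoder stores the first $\nu$ of the $K$ binary digits of $\tau$. The expected number of digits is at most $\sum_{k\ge1}2^{-k/2}<3$. The decoder forms

$$f(l)=1-\sum_{k=1}^{\nu}2^{k/2}\,\mathbf 1\{l\in J_k\}.$$

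Then $\mathbb Ef(l)=\mathbf 1\{\tau\le l\}$. Moreover, $\mathbb Ef(l)^2=2^{k/2}-1$ on $J_k$, and $f(l)=1$ for $l\ge\tau$. Consequently,

$$\frac1L\sum_l\mathbb Ef(l)^2\le1+\sum_{k\ge3}2^{1-k}\big(2^{k/2}-2\big)=1+\sqrt2<4 .$$

Independently, encode the vector $(s_jv_j)_j$ by the rounding of Appendix C.1, and multiply each decoded coordinate by its function $f$. The result is unbiased. Its expected length is at most $3n+3n=6n$, and its second moment is at most $\frac54\cdot4=5$.

Lemma 5 with $p=5/\sigma^2$ gives variance at most $\sigma^2$ and expected length at most $30n/\sigma^2$. For $\sigma\ge1$, at most five copies are needed, so $O(n)$ registers suffice. Optimality follows from (5) and the lower bound on $w(\mathcal R)$. $\square$

## E Convergence: proof of Theorem 6

The two updates in (11) contain the same $\hat G$, and $\Pi$ is nonexpansive. This proves the bound on $\|W^t-B^t\|$, as in [2, 3].

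The rest follows the argument of [21], with one additional error term. Let $\Phi(W)=F(\bar W)+\rho\|W-\bar W\|^2$, so that $\min F\le\Phi\le F$ on $\mathcal W$. At step $t$, write $W=W^t$, $d=\|W-\bar W\|$ and $U=\hat G+\lambda W$. By nonexpansiveness,

$$\Phi(W^{t+1})\le F(\bar W)+\rho\|W-\eta U-\bar W\|^2=\Phi(W)-2\rho\eta\langle U,W-\bar W\rangle+\rho\eta^2\|U\|^2. \tag{15}$$

Given the past, unbiasedness and (12) give

$$\mathbb EU=\nabla F(W)+\zeta_t,\qquad\|\zeta_t\|\le\Lambda\|W^t-B^t\|,\qquad\mathbb E\|U\|^2\le V:=(\Delta R+\lambda r)^2+\Delta^2\sigma^2 .$$

The gradient of $F$ is $\rho$-Lipschitz, and $F(W)\ge F(\bar W)+\rho d^2$. Hence

$$\langle\nabla F(W),W-\bar W\rangle\ge F(W)-F(\bar W)-\tfrac\rho2d^2\ge\tfrac\rho2d^2 .$$

Also, $|\langle\zeta_t,W-\bar W\rangle|\le\rho d^2/4+\|\zeta_t\|^2/\rho$. Substituting these bounds into (15) yields

$$\mathbb E\Phi(W^{t+1})\le\mathbb E\Phi(W^t)-\tfrac\eta2\mathbb E\,S(W^t)^2+2\eta\,\mathbb E\|\zeta_t\|^2+\rho\eta^2V .$$

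Sum over $t<T$ and use $\sum_t\|\zeta_t\|^2\le\Lambda^2\|W^0-B^0\|^2/(\eta\lambda)$. This gives (13). $\square$

**The residual example.** Let $q_L$ be the gradient of the loss in $h_L$. The feedback path computes

$$\delta_l=\phi'(W_lh_l)\odot q_{l+1},\qquad q_l=q_{l+1}+B_l^T\delta_l/L .$$

Put $R=e^r$. By induction, $|h_l|$, $|q_l|$ and $|\delta_l|$ are at most $R$, and

$$|v|\le|h_0|+\sum_l|h_{l+1}-h_l|\le(1+r/L)^L\le R .$$

Thus $H/R\in\mathcal V$, and Theorem 5 gives $\sigma=R$ with at most $30n$ expected bits.

To verify the Lipschitz condition, mark a second pair of weights with primes and put $D=\|W-W'\|+\|B-B'\|$. The recursions give

$$
\begin{aligned}
|h_{l+1}-h'_{l+1}|&\le(1+r/L)|h_l-h_l'|+R\|W_l-W_l'\|_F/L,\\
|\delta_l-\delta_l'|&\le|q_{l+1}-q'_{l+1}|+R\big(R\|W_l-W_l'\|_F+r|h_l-h_l'|\big),\\
|q_l-q_l'|&\le|q_{l+1}-q'_{l+1}|+\big(r|\delta_l-\delta_l'|+R\|B_l-B_l'\|_F\big)/L .
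\end{aligned}
$$

The layer averages of $\|W_l-W_l'\|_F$ and $\|B_l-B_l'\|_F$ are at most $D$, and $|q_L-q_L'|\le|h_L-h_L'|$. The discrete Grönwall inequality therefore bounds every $|h_l-h_l'|$ and $|q_l-q_l'|$ by $C_rD$, where $C_r$ depends only on $r$. After enlarging $C_r$,

$$\|\delta_lh_l^T-\delta_l'h_l'^T\|_F\le C_r\big(D+\|W_l-W_l'\|_F\big).$$

Taking the root mean square over layers proves (12) with $\Delta=R$ and $\Lambda=2C_r$. Finally, $\|W^0-B^0\|\le2r$ and $F(W^0)-\min F\le2r(R^2+\lambda r)$. Every constant in (13) thus depends only on $r$ and $\lambda$.
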